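# Exact Limits of Decimation in Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decimation removes a node from a Boltzmann machine and compensates for it by new weights between its neighbours. Counting equations shows that a bipolar node with more than three neighbours cannot be decimated in general. We replace this count by a theorem that holds for all real weights and any finite number of states: a node with $q$ states can be decimated only if it has at most $2q-1$ neighbours. The bound is attained for every $q$, and for $q\ge3$ the nodes attaining it form essentially one family with a single parameter. We also bound the number of neighbours when interactions of higher order may be inserted, and we determine exactly which unfrustrated subnetworks can be decimated as a whole.

## 1 Introduction

Inference in a Boltzmann machine requires summing over hidden nodes. Decimation performs the sum one node at a time, so that what remains is again a Boltzmann machine. It was brought to this field by (Saul and Jordan 1994). The decimation theorem of (Rüger 1997, Theorem 4.1) gives the rule for a bipolar node with up to three neighbours and states that, in general, there is no rule for more.

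The positive half of that theorem is the star-triangle transformation of statistical mechanics, and it has been extended considerably. Any subsystem that is invariant under spin reversal and attached to three spins can be summed out (Fisher 1959). Reductions along three nodes underlie exact inference in certain minor-free networks (Likhosherstov, Maximov, and Chertkov 2019) and recent work on Pfaffian relations (van Engelenburg, Heeney, and Lis 2026). More neighbours can be accommodated by interactions of higher order (Farguell, Mazzanti, and Gómez-Ramírez 2008). For Potts nodes, a star-triangle relation holds when the weights satisfy a constraint (Wu 1982).

The negative half is less developed. The arguments known to us compare the number of equations with the number of unknowns, and so say nothing about special weights. Rüger expressly leaves room for such exceptions, and names multivalued nodes as a subject for further research. Since exact transformations often exist only at special weights, it matters how far the exceptions reach.

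Section 3 turns the ansatz for decimation into a condition on moments and provides a lemma on vanishing sums. Section 4 contains the main result: the largest number of neighbours of a decimatable $q$-state node is exactly $2q-1$. The familiar threshold of three is the case $q=2$. The construction attaining the bound combines classical tools. The upper bound and the description of the extremal nodes are, to our knowledge, new.

Section 5 treats two relaxations, again without any assumption of genericity. Summing out a bipolar node with $d$ neighbours always creates an interaction of order at least $\lfloor d/2\rfloor$. An unfrustrated set of nodes can be decimated jointly if and only if each of its components has at most three neighbours.

## 2 The Multivalued Boltzmann Machine

Every node takes values in a finite set. Every edge carries a table of real effective weights, every node a table of real biases, and the probability of a configuration is proportional to the exponential of the sum of the selected entries.

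Consider a node with state set $Q$, where $|Q|=q\ge2$, and neighbours $1,\dots,d$ with values $x_i\in\Omega_i$. Let $c_h>0$ be its exponentiated bias, and let $M_i(h,x_i)=\exp v_i(h,x_i)$ be the exponentiated table of its $i$-th edge. If $M_i$ has rank one, then $v_i$ is a sum of two biases and the edge can be deleted. We therefore count $i$ as a *neighbour* only if $M_i$ has two non-proportional columns. For bipolar nodes this means that the weight is nonzero. The bias is not counted among the $d$ neighbours.

Summing over the node produces the factor

$$Z(x_1,\dots,x_d)=\sum_{h\in Q}c_h\prod_{i=1}^d M_i(h,x_i).\tag{1}$$

**Definition 2.1 (order, decimatable node).** The *order* of the node is the least $r$ such that $\log Z$ is a sum of functions of at most $r$ variables each. The node is *decimatable* if its order is at most two. □

All other factors of the distribution are pairwise. Hence the node is decimatable exactly when the marginal distribution of the remaining nodes is that of a Boltzmann machine. For bipolar nodes this is ansatz (7) of (Rüger 1997).

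## 3 The Partition Sum of a Node

For each neighbour choose two values, called $0$ and $1$, whose columns are not proportional. Let $\langle\cdot\rangle$ be the expectation under the distribution $P(h)\propto c_h\prod_iM_i(h,0)$ on $Q$. Let $z_i$ be the multiple of $M_i(\cdot,1)/M_i(\cdot,0)$ with $\langle z_i\rangle=1$. Each $z_i$ is positive and nonconstant. We write $z_S=\prod_{i\in S}z_i$, and likewise for other families of functions.

By (1), $\log\langle z_S\rangle$ equals $\log Z$ at the indicator vector of $S$, up to an affine function of that vector. If the order is at most $r$, where $r\ge1$, then $\log\langle z_S\rangle$ is thus a multilinear polynomial of degree at most $r$ in the indicator vector. It has no constant or linear terms. For a decimatable node we obtain

$$\langle z_S\rangle=\prod_{\{i,j\}\subset S,\ i\ne j}\rho_{ij}\quad\text{for all }S,\qquad \rho_{ij}:=\langle z_iz_j\rangle>0.\tag{2}$$

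We call a family of positive nonconstant random variables satisfying (2) a *pair system*. A subfamily is again a pair system, and it remains one after merging states on which all its members agree.

Now let $X$ be a finite set, let $a\colon X\to\mathbb R\setminus\{0\}$, and let $y_1,\dots,y_m$ be real functions on $X$. A subset $C\subset X$ is *balanced* if

$$\sum_{t\in C}a(t)\,y_S(t)=0\quad\text{for all }S\subset\{1,\dots,m\}.$$

A *block* is a minimal nonempty balanced set. Removing a block from a balanced set leaves a balanced set, so every balanced set can be partitioned into blocks. Taking $S=\emptyset$ shows that $a$ has both signs on every block. We say that $i$ *varies* on $C$ if $y_i$ is nonconstant on $C$.

The bound in the next lemma is a special case of the splitting theorem of (Lovitz and Petrov 2023). We prove it by the stabiliser argument used for products of codes (Mirandola and Zémor 2015), because we also need the case of equality.

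**Lemma 3.1 (blocks).** *At most $|C|-2$ indices vary on a block $C$. If exactly $|C|-2$ do, then for any two of them, $i$ and $k$, the functions $1,y_i,y_k,y_iy_k$ are linearly dependent on $C$.* □

*Proof.* Restrict all functions to $C$. Discarding the constant ones does not change which subsets of $C$ are balanced, so assume that all of $1,\dots,m$ vary. Let $W_l$ be the span of the $y_S$ with $S\subset\{1,\dots,l\}$. Then $\dim W_0=1$ and $W_l=W_{l-1}+y_lW_{l-1}$.

Suppose that $W_l=W_{l-1}$, so that $y_lW_{l-1}\subset W_{l-1}$. The space $W_m$ is spanned by the products $f\,y_S$ with $f\in W_{l-1}$ and $S\subset\{l,\dots,m\}$. Hence $y_lW_m\subset W_m$, and every polynomial in $y_l$ maps $W_m$ into itself. The indicator of a level set of $y_l$ is such a polynomial. Since $a$ is orthogonal to $W_m$, this level set is balanced, contrary to the minimality of $C$.

The dimension therefore increases at every step, and $m+1\le\dim W_m\le|C|-1$. If $m=|C|-2\ge2$, every step adds exactly one dimension, so $\dim W_2=3$. The numbering of the indices was arbitrary. ∎

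## 4 Decimatable Nodes

Let $\kappa_i$ be the largest number $\kappa\le q$ such that any $\kappa$ rows of $M_i$ are linearly independent.

**Theorem 4.1 (decimation).** *Consider nodes with $q\ge2$ states, $d$ neighbours, and arbitrary real weights and biases.*

*(i) Every decimatable node satisfies $d\le2q-1$.*

*(ii) This bound is attained. For $d=2q-1$ and every $\gamma>0$ there are unique reals $t_1^*<\dots<t_q^*$ and $c_1^*,\dots,c_q^*>0$ such that*

$$\sum_{h=1}^q c_h^*\exp\Big(t_h^*\sum_{i=1}^d s_i\Big)=\exp\Big(\frac\gamma2\Big(\sum_{i=1}^d s_i\Big)^2\Big)\quad\text{for all }s\in\{-1,1\}^d.\tag{3}$$

*The corresponding node is decimated by inserting the weight $\gamma$ between every two neighbours.*

*(iii) For $q\ge3$ there are essentially no other extremal nodes. If a decimatable node has $d=2q-1$, then, after relabelling its states,*

$$\log c_h+\sum_i v_i(h,x_i)=\log c_h^*+t_h^*\sum_i\sigma_i(x_i)+\sum_i b_i(x_i)$$

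*for some $\gamma>0$, surjections $\sigma_i\colon\Omega_i\to\{-1,1\}$, and real functions $b_i$.*

*(iv) Every decimatable node satisfies $\sum_{i\ne j}(\kappa_i-1)\le2q-2$ for each neighbour $j$. In particular, three edges of rank $q$ leave no room for a fourth neighbour.* □

*Proof.* (ii) We combine the Gaussian integral of (Hubbard 1959) with Gauss quadrature. Moments are matched in the same way in latent class analysis (Lindsay, Clogg, and Grego 1991).

Write $\sum_i s_i=2l-d$ with $0\le l\le2q-1$, and let $G$ be a centred Gaussian variable of variance $\gamma$. The right side of (3) is the expectation of $e^{-dG}(e^{2G})^l$. This is the $l$-th moment of a positive measure on $(0,\infty)$ with infinite support and finite moments. For such a measure there is exactly one measure with $q$ atoms that has the same moments of orders $0,\dots,2q-1$, and its atoms and masses are positive (Szegő 1975, Sections 3.3 and 3.4). The left side of (3) is the $l$-th moment of the measure with masses $c_h^*e^{-dt_h^*}$ at the points $e^{2t_h^*}$. This gives existence and uniqueness.

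(i) We show by induction on $q$ that a pair system on $q$ states has at most $2q-1$ members. On a single state it has none.

Suppose first that all $\rho_{ij}=1$. Take $X=Q\cup\{*\}$, with $a=P$ and $y_i=z_i$ on $Q$, and with $a(*)=-1$ and $y_i(*)=1$. By (2), $X$ is balanced. Every block contains $*$, so $X$ is a single block. Lemma 3.1 gives $d\le q-1$.

Otherwise fix $j\ne k$ with $\rho_{jk}\ne1$, and write $\rho_i=\rho_{ij}$ for $i\ne j$. By (2),

$$\langle z_jz_S\rangle=\Big\langle\prod_{i\in S}\rho_iz_i\Big\rangle\quad\text{whenever }j\notin S.$$

Hence $X=Q\times\{+,-\}$ is balanced for

$$a(h,+)=P(h)z_j(h),\qquad a(h,-)=-P(h),$$
$$y_i(h,+)=z_i(h),\qquad y_i(h,-)=\rho_iz_i(h)\qquad(i\ne j).$$

Fix a partition of $X$ into $b$ blocks. We use the following observation.

($\ast$) *If $K\ne\emptyset$, the set $K\times\{+,-\}$ is a union of blocks, and $i$ varies on none of them, then $\rho_i=1$.*

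Indeed, each block contains points of both signs. So $y_i$ takes the same set of values on $K\times\{+\}$ as on $K\times\{-\}$, and comparing the maxima gives $\rho_i=1$.

Let $I$ be the set of indices $i\ne j$ that vary on no block. By ($\ast$) with $K=Q$, we have $y_i(h,\pm)=z_i(h)$ for $i\in I$. Divide $Q$ into *classes* according to the values of $(z_i)_{i\in I}$, and let $p$ be the number of classes. Every block lies over a single class, so $p\le b$.

Let $\mu\ge1$ be the number of indices $i\ne j$ with $\rho_i\ne1$. By ($\ast$), each of them varies on some block over every class. Such a block has at least three points by Lemma 3.1. Thus every class has at least two states, and $p<q$.

Let $L$ count the pairs $(i,C)$ such that $i$ varies on the block $C$. Each index outside $I\cup\{j\}$ contributes at least once, and $\mu$ of them contribute at least $p$ times. Together with Lemma 3.1 this gives

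$$(d-1-|I|)+\mu(p-1)\ \le\ L\ \le\ 2q-2b\ \le\ 2q-2p.\tag{4}$$

If $p=1$, then $I$ is empty because every $z_i$ is nonconstant, and (4) gives $d\le2q-1$. If $p\ge2$, then $(z_i)_{i\in I}$ is a pair system on $p$ states, so $|I|\le2p-1$ by induction. Now (4) gives

$$d\le2q-\mu(p-1)\le2q-1.\tag{5}$$

(iii) Let $d=2q-1$. Then not all $\rho_{ij}$ equal one, and we keep the notation above. Equality must hold throughout (4), and by (5) either $p=1$ or $\mu=1$. In particular $b=p$. So every block has the form $K\times\{+,-\}$ for a class $K$, and exactly $2|K|-2\ge2$ indices vary on it. By ($\ast$), one of them is $k$.

Take a block and any other index $i$ varying on it. Lemma 3.1 provides a nonzero polynomial $B(y,y')=\beta_0+\beta_1y+\beta_2y'+\beta_3yy'$ with

$$B\big(z_k(h),z_i(h)\big)=B\big(\rho_kz_k(h),\rho_iz_i(h)\big)=0\quad\text{for all }h\in K.\tag{6}$$

Suppose that $\rho_i=1$. Then each affine function $B(\cdot,z_i(h))$ has two roots and vanishes identically. As $z_i$ takes at least two values on $K$, this forces $B=0$. Hence $\rho_i\ne1$, which gives $\mu\ge2$ and therefore $p=1$. We conclude that $K=Q$, and that every $i\notin\{j,k\}$ has $\rho_i\ne1$ and satisfies a relation (6). There are two cases.

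* If $\beta_0\beta_3\ne\beta_1\beta_2$, the zero set of $B$ lies on the graph of a Möbius transformation $\varphi$. Then $z_i=\varphi(z_k)$, so $z_i$ and $z_k$ have the same level sets.
* If $\beta_0\beta_3=\beta_1\beta_2$, then $B$ is the product of an affine function of $y$ and an affine function of $y'$. Neither factor is constant, since $z_i$ and $z_k$ are nonconstant. So $B$ is a multiple of some $(y-A)(y'-A')$. As $\rho_i,\rho_k\ne1$, relation (6) leaves only the values $(A,A'/\rho_i)$ and $(A/\rho_k,A')$ for $(z_k,z_i)$. Again the level sets agree, and there are two of them.

Thus the $2q-2$ functions $z_i$ with $i\ne j$ all have the same level sets. By (i) there are at least $q$ level sets, so $z_k$ is injective. Since $q\ge3$, the second case cannot occur.

By (6), the Möbius transformations $y\mapsto\varphi(\rho_ky)$ and $y\mapsto\rho_i\varphi(y)$ agree at three points, and hence everywhere. Evaluating at $0$ and $\infty$ shows that $\varphi$ maps $\{0,\infty\}$ to itself. Therefore $z_i$ is a multiple of $z_k^{\pm1}$ for all $i\ne j$. Exchanging $j$ and $k$ shows that $z_i$ is a multiple of $z_j^{\pm1}$ for all $i\ne k$. As $d\ge3$, all $z_i$ are multiples of $z^{\pm1}$ for one injective function $z$.

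This applies to every choice of columns in Section 3. Changing the choice at one neighbour at a time, we see that the ratio of any two non-proportional columns of any $M_i$ is a multiple of $z^{\pm1}$. Three pairwise non-proportional columns are then impossible, because a sum of two exponents $\pm1$ is not $\pm1$. With $t=\frac12\log z$ it follows that

$$v_i(h,x)=a_i(h)+b_i(x)+t_h\sigma_i(x)$$

for suitable functions $a_i,b_i$ and surjections $\sigma_i\colon\Omega_i\to\{-1,1\}$.

Absorb the $a_i$ into $c$, and put $u=\sum_i\sigma_i$. The function $\log\sum_hc_he^{t_hu}$ is a symmetric polynomial of degree at most two in the $\sigma_i$. So it equals $\gamma u^2/2+\alpha_1u+\alpha_0$ at the possible values of $u$, and strict convexity gives $\gamma>0$. Shifting $t$ and rescaling $c$ moves $\alpha_1$ and $\alpha_0$ into the $b_i$. What remains is (3), and the uniqueness in (ii) completes the proof.

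(iv) We use Kruskal's theorem in the form of (Sidiropoulos and Bro 2000). Consider a sum of $q$ product tensors with at least three factors, in which any $\kappa_i$ of the $q$ vectors in the $i$-th factor are linearly independent. If $\sum_i(\kappa_i-1)\ge2q-1$, then every representation of the sum by $q$ product tensors has the same terms, up to order.

Suppose that $\sum_{i\ne j}(\kappa_i-1)\ge2q-1$. Since $\kappa_i\le q$, at least three indices $i\ne j$ have $\kappa_i\ge2$. Let $m_{ih}$ be row $h$ of $M_i$. By decimatability, the ratio of $Z$ at $x_j=1$ to $Z$ at $x_j=0$ is a product of functions of one variable. So there are positive diagonal matrices $D_i$ with

$$\sum_hc_hM_j(h,1)\bigotimes_{i\ne j}m_{ih}=\sum_hc_hM_j(h,0)\bigotimes_{i\ne j}D_im_{ih}.$$

The terms agree up to a permutation $\pi$, so $D_im_{ih}$ is a multiple of $m_{i\pi(h)}$. Some positive power of $D_i$ then has a strictly positive eigenvector, which makes $D_i$ a scalar matrix. An index with $\kappa_i\ge2$ now shows that $\pi$ is the identity. Thus the columns $0$ and $1$ of $M_j$ are proportional, a contradiction. ∎

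A Potts edge with nonzero weight has rank $q$. By (iv), no choice of such weights, and no bias, makes a Potts node with four neighbours decimatable.

The number of product distributions needed to represent *all* members of a model as mixtures is studied in (Montúfar and Morton 2015). Theorem 4.1 gives a bound for *each* Boltzmann machine.

**Corollary 4.2 (mixtures).** *Consider a Boltzmann machine on $d\ge2$ bipolar nodes, each joined to another by a nonzero weight. If its distribution is a mixture of $q$ strictly positive product distributions, then $q\ge(d+1)/2$. For odd $d\ge5$, equality can be achieved if and only if the weights are $v_{ij}=\gamma\varepsilon_i\varepsilon_j$ with $\gamma>0$ and $\varepsilon_i=\pm1$.* □

*Proof.* The mixture has the form (1). If some $M_i$ had rank one, node $i$ would be independent of the others, and all its weights would vanish. So the mixing variable is a decimatable node with $d$ neighbours, and (i) and (iii) apply. Conversely, (3) gives the required mixture after changing signs and multiplying by the bias factors. ∎

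**Remark 4.3 (the hypotheses).** The weights must be real and finite. An infinite weight makes a bipolar node a copy of one neighbour, and then it can be removed whatever its degree. With complex weights, the identity $1+\imath(-1)^l=(1+\imath)(-\imath)^{l^2}$, where $l=\sum_ix_i$ and $x_i\in\{0,1\}$, decimates a two-state node of any degree. □

## 5 Higher Orders and Several Nodes

We first allow the ansatz to insert interactions between up to $r$ neighbours.

**Theorem 5.1 (higher orders).** *Let a node with $q$ states, $d$ neighbours, and arbitrary real weights and biases have order at most $r$, where $r\ge1$.*

*(i) If $q=2$, then $d\le2r+1$.*

*(ii) For every $q$, we have $d\le(q-1)(n+r)$, where $n=\binom{2^r+q-1}{q-1}$.* □

*Proof.* Fix a state $h_0$ and put $w_i=\log z_i-\log z_i(h_0)$. These are nonzero vectors in the $(q-1)$-dimensional space of functions on $Q$ that vanish at $h_0$. Write $w(T)=\sum_{i\in T}w_i$ and $\Lambda(u)=\log\langle e^u\rangle$. For a set $S$ of $r+1$ neighbours define

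$$g_S(u)=\sum_{T\subset S}(-1)^{|T|}\Lambda\big(u+w(T)\big).$$

By Section 3, $\Lambda(w(T))$ has degree at most $r$ in the indicator vector of $T$. Hence

$$g_S\big(w(U)\big)=0\quad\text{whenever }U\cap S=\emptyset.\tag{7}$$

(i) Here the $w_i$ are nonzero reals, and $\Lambda(u)=\log(1+\beta e^u)$ up to a constant, with $\beta>0$. Let $N(S)$ be the number of distinct sums $w(T)$ with $T\subset S$. If $d\ge2r+2$, choose disjoint sets $S,S'$ of size $r+1$ with $N(S)\le N(S')$.

Collecting equal sums gives $g_S(u)=\sum_\lambda\nu_\lambda\Lambda(u+\lambda)$, with $N(S)$ terms and $\sum_\lambda\nu_\lambda=0$. The largest sum is attained by only one subset, so not all $\nu_\lambda$ vanish. With $y=e^u$ we get

$$g_S'(u)=-\sum_\lambda\frac{\nu_\lambda}{1+\beta e^\lambda y}.$$

The poles are distinct, so this rational function is nonzero. Its numerator has degree at most $N(S)-1$ and vanishes at $y=0$. Thus $g_S'$ has at most $N(S)-2$ real zeros, and $g_S$ has at most $N(S)-1$ by Rolle's theorem. But (7) supplies $N(S')\ge N(S)$ zeros.

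(ii) Put $R=n+r$ and suppose that $d>(q-1)R$. Choose a minimal subspace $E$ that contains $w_i$ for more than $R\dim E$ indices, and discard all other indices. Then $E\ne\{0\}$, and every hyperplane of $E$ misses $w_i$ for more than $R$ indices.

We claim that every $g_S$ vanishes on all of $E$. The equation $g_S(u)=0$ is equivalent to the vanishing of

$$\prod_{|T|\text{ even}}\big\langle e^{u+w(T)}\big\rangle-\prod_{|T|\text{ odd}}\big\langle e^{u+w(T)}\big\rangle,$$

where $T$ runs over subsets of $S$. This is a form of degree $2^r$ in the $q$ quantities $e^{u(h)}$. On $E$ it can therefore be written as $\sum_{t\in X}a(t)e^{t(u)}$, with nonzero coefficients and a set $X$ of at most $n$ distinct linear functionals. By (7), $X$ is balanced for the functions $y_i(t)=e^{t(w_i)}$, $i\notin S$. If $X$ were nonempty, some block would contain two functionals $t\ne t'$. By Lemma 3.1, the hyperplane $t=t'$ would miss $w_i$ for at most $(n-2)+(r+1)<R$ indices. So $X$ is empty, which proves the claim.

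The evaluations $u\mapsto u(h)$ are points of the dual of $E$, and they are not all equal. Choose an edge of their convex hull. Choose $u_0\in E$ such that $u_0(h)$ is maximal exactly for the states on this edge. For these states $u(h)=\ell_0(u)+\theta_h\ell(u)$, with linear functionals $\ell_0$ and $\ell\ne0$, and numbers $\theta_h$ that are not all equal. As $\tau\to\infty$,

$$\Lambda(u+\tau u_0)-\tau\max_hu_0(h)\ \longrightarrow\ \ell_0(u)+\psi(\ell(u)),\qquad\psi(x)=\log\sum_{h\text{ on the edge}}P(h)e^{\theta_hx}.$$

Choose $S$ among the indices with $\ell(w_i)\ne0$. By the claim, an $(r+1)$-fold difference of $\psi$ with nonzero steps vanishes identically, and so does the same difference of $\psi''$. Now $\psi''$ and all its differences tend to zero at infinity, and a periodic function with this property is zero. Removing the differences one by one gives $\psi''=0$. This is impossible, since $\psi$ is strictly convex. ∎

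**Remark 5.2 (exceptional weights).** At higher orders, special weights do help even for a bipolar node. Take six neighbours, zero bias, and weights $\tau v$. As $\tau\to\infty$, the coefficient of $s_1\cdots s_6$ in $\tau^{-1}\log\cosh(\tau\,v\cdot s)$ tends to $2^{-6}\sum_s s_1\cdots s_6\,|v\cdot s|$. This limit is $3/8$ for $v=(1,1,1,1,1,1)$ and $-1/8$ for $v=(3,1,1,1,1,1)$. For large $\tau$ the coefficient therefore vanishes at some positive weights in between. The function is even, so that node has order at most four. □

We finally sum out a set $H$ of bipolar nodes at once. Regarding $H$ as a single node, Theorem 4.1 shows that the marginal can be a Boltzmann machine only if $H$ has at most $2^{|H|+1}-1$ neighbours. In the absence of frustration the answer is exact.

For the rest of this section, edges have nonzero weights, and biases are edges to a bias node that *is* counted as a neighbour, as in (Rüger 1997). Call $H$ *unfrustrated* if every cycle formed by edges meeting $H$ has a positive product of weights.

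**Theorem 5.3 (joint decimation).** *Let $H$ be an unfrustrated set of non-bias nodes in a bipolar Boltzmann machine. The marginal distribution of the other nodes is that of a Boltzmann machine if and only if every connected component of $H$ has at most three neighbours outside $H$.* □

*Proof.* Let the bias node take both values. The factor $Z(s)$ obtained by summing over $H$ is then even, and the marginal is a Boltzmann machine exactly when $\log Z$ has degree at most two. Each component contributes an even function of its neighbours to $\log Z$. An even function of at most three spins has degree at most two, which proves sufficiency.

Now let some component have four or more neighbours. Reversing spins preserves the degree, so we may assume that all edges meeting $H$ have positive weights. Partition the nodes outside $H$ into sets $O_1,\dots,O_4$, each containing a neighbour of this component. For $\alpha\in\{-1,1\}^4$, let $f(\alpha)$ be the value of $Z$ when all nodes of $O_k$ are clamped to $\alpha_k$. We show that

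$$\prod_{\alpha_1\alpha_2\alpha_3\alpha_4=1}f(\alpha)\ <\prod_{\alpha_1\alpha_2\alpha_3\alpha_4=-1}f(\alpha).\tag{8}$$

This suffices, because degree at most two would give equality.

We use the rotation of four copies of the system introduced by (Ellis and Monroe 1975). Let $A$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Then $A/2$ is symmetric and orthogonal. For $\eta=\pm1$, multiply the first column of $A$ by $\eta$, and let $F_\eta$ be the product of $f$ over the four resulting rows. Since $f$ is even, (8) says that $F_{-1}^2<F_1^2$.

In $F_\eta$ each $u\in H$ carries four spins $\sigma_u\in\{-1,1\}^4$. Substitute $\xi_u=A\sigma_u/2$. This vector ranges over the set $\Xi$ consisting of the eight vectors $\pm2e_k$ and the eight sign vectors whose entries have product one. With $\eta_1=\eta$ and $\eta_2=\eta_3=\eta_4=1$,

$$F_\eta=\sum_{\xi\in\Xi^H}\exp\Big(\sum_{\{u,u'\}\subset H}v_{uu'}\sum_{k=1}^4\xi_{uk}\xi_{u'k}+2\sum_{k=1}^4\eta_k\sum_{u\in H,\ o\in O_k}v_{uo}\xi_{uk}\Big).$$

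The sum of $\xi_1^{n_1}\xi_2^{n_2}\xi_3^{n_3}\xi_4^{n_4}$ over $\Xi$ is positive if the four exponents have the same parity, and zero otherwise. Expand the exponential and sum over $\xi$ term by term. All terms of $F_1$ are nonnegative. The terms of $F_{-1}$ are the same, except that those with an odd number of factors from edges to $O_1$ change sign.

It remains to find one such term that is nonzero. Fix a node $u$ of the chosen component. For each $k$, choose a path from $u$ through the component to $O_k$, and take the $k$-th coordinate factor of each of its edges once. All four exponents at $u$ equal one, and all exponents at the other nodes of $H$ are zero or two. This term is positive and has exactly one factor from an edge to $O_1$. Hence $0<F_{-1}<F_1$. ∎

Inequality (8) is a finite-difference counterpart of the four-point inequality of (Lebowitz 1974). Its zero-temperature limit is the minimum-cut inequality known as monogamy of mutual information (Hayden, Headrick, and Maloney 2013).

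**Corollary 5.4 (no exceptions for bipolar nodes).** *A bipolar node with bipolar neighbours is decimatable if and only if at most three of its weights, the bias included, are nonzero.* □

*Proof.* The edges at a single node contain no cycle, so Theorem 5.3 applies. ∎

## 6 Discussion

We have determined how many neighbours a decimatable node can have. For $q$ states the maximum over all real weights is $2q-1$. For $q\ge3$ it is reached only by the quadrature nodes (3), and for edges of full rank the bound remains three. In the original bipolar setting, the words "in general" can be removed from the decimation theorem. The same threshold holds for connected unfrustrated subnetworks of any size.

These are statements about decimation rules. They do not enlarge the class of graphs on which inference is efficient for all weights, since the rule with $2q-1$ neighbours requires special weights.

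Two quantitative questions remain open. We do not claim that the bounds of Theorem 5.1 are sharp, and we expect the second to be far too large. We also do not know whether a frustrated set of $m$ bipolar nodes that can be decimated jointly has only polynomially many neighbours in $m$.
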